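# Persistent Excitation of Polynomial Regressors by Bernoulli Dither: The Price of Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract:** Adaptive optimization schemes that fit a polynomial to their latest measurements need a well-conditioned regressor matrix. We determine how many measurements are needed for Bernoulli dither to provide one. The degree is fixed and the number $n$ of parameters is large. The dither is a sum of $s$ random sign vectors, added to a polynomially bounded nominal point. The $N$ regressors are all monomials up to the given degree in which no exponent exceeds $s$. We prove that, however the nominal points depend on the past, $m\ge N$ measurements give a smallest singular value of at least $n^{-Cm/(m-N+1)}$, with probability at least $1-\exp(-n^c)$. If the nominal points are fixed in advance, exactly $N$ measurements give an inverse-polynomial bound with high probability. Under arbitrary feedback of large enough polynomial amplitude, such a bound holds if and only if $m/N$ stays bounded away from one. As an application, we obtain a scheme for smooth objectives that needs no excitation assumption. After a start-up window, each of its steps decreases the objective with high probability whenever the gradient exceeds a threshold.

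**Keywords:** Adaptive Optimization, Persistent Excitation, Simultaneous Perturbation, Polynomial Interpolation, Smallest Singular Value, Littlewood–Offord Problem

## 1. INTRODUCTION

In controller fine-tuning one minimizes a function $J(\theta)$, $\theta\in\mathbb R^n$, that can be evaluated only by running the plant. Methods such as SPSA [14] try random perturbations of $\theta$, and the plant suffers every bad trial. Kosmatopoulos and Papageorgiou [7] proposed to fit a model $\vartheta^\tau\phi(\theta)$ to the latest measurements and to move where the model predicts a decrease.

Their guarantee rests on a persistent excitation requirement, condition (8) of [7]: the square matrix of the latest regressors must have a controlled inverse. Proposition 4 of [7], stated there without proof, asserts that Bernoulli perturbations supply this automatically for polynomial regressors. The question behind it is basic. Suppose that measurements are taken at the points

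$$z_k=u_k+\zeta_k, \tag{1}$$

where the algorithm chooses $u_k$ from the past and $\zeta_k$ is a sign dither. How many measurements make a polynomial model with $N$ coefficients stably identifiable?

There are three difficulties. The dither is discrete, so a nonzero polynomial can vanish with constant probability. A row of the regressor matrix has order $n^p$ entries for degree $p$, but contains only order $n$ fresh random bits. Finally, feedback makes the rows dependent.

For linear regressors and independent rows, the square case is treated by Rudelson and Vershynin [12] and, with deterministic shifts, by Tao and Vu [15]. For higher degree and independent uniform sign vectors, Abbe, Shpilka and Wigderson [1] proved linear independence of $(1-o(1))N$ rows. Luh [9] recently reached exactly $N$ rows, answering a question of Baldi and Vershynin [2]. These two theorems concern the rank, with $u_k=0$.

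Conditioning is known for tensors with independent factors below the full dimension [16], where the symmetric and the non-centered cases are posed as problems. It is also known for various matrices built from Gaussian perturbations of fixed data [3]. Feedback is allowed by the martingale small-ball method [13, 10], but that method uses a window that is a large multiple of $N$.

In this paper we treat discrete dither, any fixed degree and feedback together, for every window length from $N$ upwards. For large $n$ and polynomially bounded $u_k$, three conclusions follow.

- With high probability, $N$ measurements determine the model, under any feedback.
- Without feedback, they also determine it stably, that is, with polynomially bounded error amplification.
- Against all feedback laws of large enough polynomial amplitude, stability requires a surplus proportional to $N$, and any positive proportion suffices.

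### 1.1 Notations

The degree $p\ge1$, an integer $s\in\{1,\dots,p\}$ and a number $\gamma>0$ are fixed. The positive constants $c,C$ depend only on them and may change from line to line. Throughout, $n\ge n_0(p,\gamma)$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm, and we put $\sigma_{\min}(\Phi)=\min_{|v|=1}|\Phi v|$. A polynomial is identified with its coefficient vector. A *sign vector* is a uniform random element of $\{-1,1\}^n$.

We use the hypercontractive inequality [11, Chapters 9 and 10] in the following form. Consider independent variables with a fixed finite distribution, and let $f$ be a sum of functions that each depend on at most $d$ of them. Then

$$\|f\|_r\le (Cr)^{d/2}\|f\|_2,\qquad r\ge2, \tag{2}$$

where $C$ depends only on that distribution.

## 2. THE DITHERED SCHEME AND ITS EXCITATION PROPERTIES

Consider the points (1), measured in units of the dither amplitude and adapted to a filtration $(\mathcal F_k)$. We make the following assumptions.

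**(A1)** The vector $\phi(z)\in\mathbb R^N$ lists all monomials of total degree at most $p$ and of degree at most $s$ in each variable.

**(A2)** The dither $\zeta_k$ is a sum of $s$ independent sign vectors and is independent of $\mathcal F_{k-1}$.

**(A3)** The nominal point $u_k$ is $\mathcal F_{k-1}$-measurable, and $|u_k|_\infty\le n^\gamma$.

The case $s=1$ gives plain Bernoulli dither and multilinear regressors, and $s=p$ gives all polynomials of degree at most $p$. In every case $cn^p\le N\le Cn^p$. Let $\Phi_m$ be the $m\times N$ matrix with rows $\phi(z_1)^\tau,\dots,\phi(z_m)^\tau$.

Our main result holds for every feedback law.

**Theorem 1.** Suppose that (A1)–(A3) hold. Then, with probability at least $1-\exp(-n^c)$,

$$\sigma_{\min}(\Phi_m)\ge n^{-Cm/(m-N+1)}\qquad\text{for all } m\ge N. \tag{3}$$

In particular $\Phi_N$ is invertible, and $(1+\eta)N$ measurements give the bound $n^{-C/\eta}$ for $0<\eta\le1$. Without feedback, no surplus is needed.

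**Theorem 2.** Suppose that (A1)–(A3) hold and that $u_1,\dots,u_N$ are deterministic. Then, for all $\varepsilon>0$,

$$\Pr\{\sigma_{\min}(\Phi_N)\le\varepsilon\}\le n^C\varepsilon^c+\exp(-n^c).$$

The next result shows that the difference between the two theorems is real.

**Theorem 3.** Suppose that (A1) and (A2) hold, and let $0\le T<N$. There is a feedback law with $|u_k|_\infty\le n^{p+2}$ such that, for every realization of the dither,

$$\sigma_{\min}(\Phi_{N+T})\le n^{\,C-c\left(\frac{n}{T+1}+\log\frac{N}{T+1}\right)}. \tag{4}$$

Theorems 1–3 immediately give the following dichotomy.

**Corollary 4.** Let $\gamma\ge p+2$ and $m=m(n)\ge N$. There is a constant $B$ such that $\Pr\{\sigma_{\min}(\Phi_m)\ge n^{-B}\}\to1$ uniformly over all schemes satisfying (A1)–(A3) if and only if $\liminf m/N>1$. For deterministic nominal points, such a $B$ exists already for $m=N$.

[**Sharpness**] For $p=1$, the exponents in (3) and (4) agree up to constants for every $T$. For every $p$, feedback can make the square matrix exponentially ill-conditioned. For $p\ge2$ and $T=o(N)$, we do not determine the exact worst-case exponent.

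[**Selection among candidates**] In [7] the step is the best of $K$ random sign vectors and their negatives. Such a step need not excite the model. Suppose that the estimated gradient remains a nonzero multiple of $e_1+e_2$. With probability $1-2^{-K}$ per step, the winner has equal first and second entries. The difference of the first two parameters is then constant, and the regressors in (A1) are dependent. For this reason, (1) adds the dither after the decision. Any selection rule may be used to choose $u_k$.

We now return to optimization. Take $s=p$, a step size $\alpha>0$, and $m=\lceil(1+\eta)N\rceil$ with $0<\eta\le1$. One measurement $y_k=J(\theta_k)+e_k$ is made per iteration, where the adapted disturbance $e_k$ includes the effect of the exogenous signals. The update is

$$\theta_k=\theta_{k-1}+\alpha(d_k+\zeta_k). \tag{5}$$

During start-up, $k\le m$, we set $d_k=0$. For $k>m$, fit a polynomial of degree at most $p$ to the last $m$ measurements by least squares, and let $\hat g_k$ be its gradient at $\theta_{k-1}$. Set $d_k=-4p\sqrt n\,\hat g_k/|\hat g_k|$, with $d_k=0$ if $\hat g_k=0$.

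**Theorem 5.** Suppose that (A2) holds and $|e_k|\le\delta$. Suppose that $J$ is $C^{p+1}$, and that its derivatives of orders $2$ and $p+1$ are bounded in operator norm by $L$ and $L'$, respectively. Put

$$\varepsilon_*=13pL\alpha\sqrt n+n^{C/\eta}\left(L'\alpha^p+\delta/\alpha\right).$$

Then, for each $k>m$, with probability at least $1-\exp(-n^c)$,

$$J(\theta_k)-J(\theta_{k-1})\le\begin{cases}-p\alpha\sqrt n\,|\nabla J(\theta_{k-1})|&\text{if }|\nabla J(\theta_{k-1})|>\varepsilon_*,\\ 6p\alpha\sqrt n\,\varepsilon_*&\text{otherwise.}\end{cases}$$

[**Scope**] Theorem 5 is a transient guarantee of the kind sought in [7], with the excitation proved rather than assumed. Our constants are not optimized and are not meant as tuning rules. We do not treat neural regressors, sparse selections of monomials, or regressors that depend on the exogenous signals.

## 3. PROOFS OF THE EXCITATION BOUNDS

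The plan is to show that a polynomial which nearly vanishes on $N-1$ of the points is unlikely to be small at a fresh point. We do this by counting the polynomials that are likely to be small, as is done for linear forms in [12, 15, 5]. The main new tools are Propositions 7 and 9.

Put $q=\lfloor n^{1/(100p^2)}\rfloor$, and let $V$ be the span of the regressors. Let $H$ be the space of homogeneous multilinear polynomials of degree $p$. Its coordinates are indexed by the $p$-element sets $S\subset\{1,\dots,n\}$. For $P\in V$, let $A_P\in H$ consist of the terms of $P$ of this form.

For $A\in H$ and a sign vector $\xi$, define

$$\beta(A)=\sup_R\left|Ee^{i(A(\xi)+R(\xi))}\right|,\qquad \rho(A,\varepsilon)=\sup_R\Pr\{|A(\xi)+R(\xi)|\le\varepsilon\},$$

where $R$ ranges over the real polynomials of degree less than $p$. These suprema absorb the feedback.

**Lemma 6.** There are constants $h\in\mathbb N$ and $c_0>0$ such that $1+\sum_{k\le2N}|\phi(z_k)|^2\le q^{2h}$ and, for every unit $P\in V$,

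$$\Pr\{|P(z_k)|\le q^{-h}\mid\mathcal F_{k-1}\}\le1-c_0, \tag{6}$$

$$\Pr\{|P(z_k)|\le\varepsilon\mid\mathcal F_{k-1}\}\le\rho(A_P,\varepsilon). \tag{7}$$

*Proof.* The first assertion follows from $|\phi(z_k)|\le n^C$.

For (7), condition on all but one of the sign vectors in $\zeta_k$. For fixed $v$, the function $P(v+\xi)-A_P(\xi)$ has degree less than $p$ on the cube. Here we use that a monomial of $P$ with a repeated variable involves fewer than $p$ distinct variables.

For (6), put $Q(z)=P(u_k+z)$. Then $Q\in V$, and shifting back gives $1\le n^C|Q|$. A coordinate of $\zeta_k$ takes $s+1$ values, so it has orthonormal polynomials of degrees $0,\dots,s$. Their products of total degree at most $p$ form a basis of $V$. This basis is orthonormal for the law of $\zeta_k$, and its members have coefficient norm at most $C$. Hence $|Q|\le C\sqrt N\|Q(\zeta_k)\|_2$, and so $\|Q(\zeta_k)\|_2\ge n^{-C}$. Now (2) with $r=4$ and the Paley–Zygmund inequality give (6). ∎

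### 3.1 Counting polynomials with large bias

The next proposition says that a coarse description of a biased polynomial can be refined with only $o(N)$ further bits. Step 1 is the argument behind the Johnson bound, and Step 2 is decoupling as in [4]. Describing biased polynomials through sampled derivatives is an idea used over finite fields in [6].

**Proposition 7.** For every $A_0\in H$, the set

$$\{A\in H:\ |A-A_0|\le q^{10},\ \beta(A)\ge e^{-q}\}$$

can be covered by $\exp(n^{p-1/4})$ balls of radius $q$.

*Proof.* It suffices to bound the size of a nonempty subset $\mathcal P$ whose pairwise distances exceed $q$.

*Step 1: moving to the origin.* For $A\in\mathcal P$ choose $R_A$ so that $f_A=e^{i(A+R_A)}$ has real mean at least $e^{-q}/2$. The average of the $f_A$ then has second absolute moment at least $e^{-2q}/4$. Hence, for some $A'\in\mathcal P$, the average over $A$ of $|Ef_A\bar f_{A'}|$ is at least $e^{-2q}/4$.

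Each of these terms is at most $\beta(A-A')\le1$. Therefore a fraction at least $e^{-3q}$ of the differences $B=A-A'$ satisfy

$$|B|\le2q^{10},\qquad\beta(B)\ge e^{-3q}. \tag{8}$$

For such a $B$, let $\Lambda=\{j:\sum_{S\ni j}B_S^2>q^{-2p}\}$. Then $|\Lambda|\le4pq^{20+2p}$. Thus $|\Lambda|^p\le\sqrt n$, and there are at most $e^{\sqrt n}$ possibilities for $\Lambda$. We obtain a $q$-separated family $\mathcal B$ satisfying (8), with a common $\Lambda$, such that

$$|\mathcal P|\le e^{3q+\sqrt n}|\mathcal B|. \tag{9}$$

*Step 2: differencing.* Give each index $i$ an independent uniform color $\kappa_i\in\{1,\dots,p\}$. Independently, let $x=\xi-\xi'$ be the difference of two independent sign vectors. Put $\omega=(\kappa_i,x_i)_{i\le n}$.

Define $v_j(\omega)\in H$ as follows. If $j\in S$, $\kappa_j=p$ and the elements of $S$ have distinct colors, then $(v_j)_S=\prod_{i\in S\setminus\{j\}}x_i$. All other coordinates are zero. We claim that

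$$\beta(B)^{2^{p-1}}\le E\prod_j|\cos\langle B,v_j\rangle|. \tag{10}$$

Fix the colors and $R$, which we may take to be multilinear. Apply the Cauchy–Schwarz inequality once for each of the colors $1,\dots,p-1$, duplicating the signs of that color. This bounds $|Ee^{i(B+R)}|^{2^{p-1}}$ by $|Ee^{iD}|$, where $D$ is the iterated difference of $B+R$ in these colors.

A monomial survives the differencing only if it contains each of these $p-1$ colors. If it also contains color $p$, it has degree $p$ and comes from $B$. Thus $D$ equals $\sum_j\xi_j\langle B,v_j\rangle$ plus terms free of the signs of color $p$. Averaging over those signs first proves (10).

By (8) and (10), the product in (10) is at least $e^{-Cq}$ with probability at least $e^{-Cq}$.

Given the colors, $\langle B,v_j\rangle$ has degree less than $p$ in $x$. For $j\notin\Lambda$ its $L^2$ norm is at most $Cq^{-p}$. By (2) with $r=cq^2$, its modulus exceeds $1$ with probability at most $e^{-cq^2}$. Since $|\cos t|\le e^{-t^2/2}$ for $|t|\le1$, there is an event $Y_B$ with $\Pr(Y_B)\ge e^{-Cq}$ on which

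$$\langle B,MB\rangle\le Cq,\qquad\text{where } M=M(\omega)=\sum_{j\notin\Lambda}v_jv_j^\tau. \tag{11}$$

*Step 3: conditioning hardly changes the mean of $M$.* The entry $M_{SS'}$ has four properties:

- it is bounded by $C$;
- it vanishes unless $S\cap S'\neq\emptyset$;
- it depends only on the $\omega_i$ with $i\in S\cup S'$;
- it is odd in $x_i$ for each $i\in S\triangle S'$.

Consequently $\|M\|_F^2\le Cn^{2p-1}$, and $\Sigma=EM$ is diagonal. Its entries are

$$\Sigma_{SS}=|S\setminus\Lambda|\,(p-1)!\,2^{p-1}p^{-p}.$$

All but at most $\sqrt n$ of them are at least $c_1=p^{-p}$.

Let $\|Z\|_F=1$ and $f=\sum Z_{SS'}(M_{SS'}-\Sigma_{SS'})$. In the orthogonal (Hoeffding) decomposition of $M_{SS'}$, only index sets $U$ with $S\triangle S'\subset U\subset S\cup S'$ occur. A given nonempty $U$ occurs for at most $Cn^{p-1}$ pairs. Indeed, the pair is determined by $S\cap U$, $S'\cap U$ and the set $S\setminus U=S'\setminus U$, which has at most $p-1$ elements. The Cauchy–Schwarz inequality in each component now gives $\|f\|_2^2\le Cn^{p-1}$.

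By Hölder's inequality and (2) with $d=2p$,

$$|E[f\mid Y_B]|\le\Pr(Y_B)^{-1/q}\|f\|_q\le Cq^pn^{(p-1)/2}.$$

Taking the supremum over $Z$, we obtain

$$\|E[M\mid Y_B]-\Sigma\|_F^2\le Cq^{2p}n^{p-1}\le Cn^{p-1/2}. \tag{12}$$

*Step 4: sampling.* Draw $\nu=\lceil n^{p-1/2}\rceil$ independent copies of $\omega$, and let $\hat M$ be the average of the corresponding matrices $M$. Say that the sample *captures* $B$ if

$$\|\hat M-\Sigma\|_F^2\le Cn^{p-1/2}\quad\text{and}\quad\langle B,\hat MB\rangle\le Cq.$$

With probability at least $e^{-Cq\nu}$, all the copies lie in $Y_B$. Conditionally on this, the mean of $\|\hat M-E[M\mid Y_B]\|_F^2$ is at most $Cn^{2p-1}/\nu$. By (11), (12) and Markov's inequality, $B$ is captured with probability at least $\frac12e^{-Cq\nu}$. Hence some sample captures at least this fraction of $\mathcal B$. Fix such a sample.

Let $F$ be the span of the eigenvectors of $\hat M$ with eigenvalues below $c_1/2$. The quadratic form of $\Sigma-\hat M$ is at least $c_1/2$ on the unit vectors of a subspace of dimension at least $\dim F-\sqrt n$. Therefore $\dim F\le Cn^{p-1/2}$.

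Since $\hat M$ is positive semidefinite, each captured $B$ lies within $C\sqrt q\le q/4$ of $F$. The projections of the captured elements onto $F$ are thus $q/2$-separated and have norm at most $2q^{10}$. There are at most $(9q^9)^{\dim F}$ of them. Together with (9), this gives

$$\log|\mathcal P|\le3q+\sqrt n+Cq\nu+Cn^{p-1/2}\log n\le n^{p-1/4}.\qquad∎$$

### 3.2 Comparing entropy and probability at all scales

We first record a relative form of Esseen's inequality.

**Lemma 8.** Let $0<a\le b$, and suppose that $\beta(tA)\le e^{-q}$ for all $t\in[a,b]$. Then

$$\rho(A,1/b)\le C(a/b)\,\rho(A,1/a)+Ce^{-q}.$$

*Proof.* Fix a smooth $g$ supported in $[-1,1]$ such that $\int g(t)e^{itx}dt$ is nonnegative, and is at least $1$ for $|x|\le1$. A multiple of the self-convolution of an even nonnegative bump will do. For $X=A(\xi)+R(\xi)$,

$$\Pr\{|X|\le1/b\}\le\frac1b\int g(t/b)\,Ee^{itX}\,dt.$$

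Let $\psi$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Split the integrand using the factors $1-\psi(t/a)$ and $\psi(t/a)$.

The first part involves only $a\le|t|\le b$, so it contributes at most $Ce^{-q}$. The second part equals $EK(X)$, where

$$K(x)=\frac ab\int g(at/b)\,\psi(t)\,e^{itax}\,dt.$$

Two integrations by parts give $|K(x)|\le C(a/b)/(1+a^2x^2)$. Every interval of length $1/a$ contains $X$ with probability at most $\rho(A,1/a)$. Summing over such intervals completes the proof. ∎

Call an integer $j\ge0$ *free* for $A$ if $\beta(tA)\ge e^{-q}$ for some $t\in[q^{j+3},q^{j+9}]$, and *paid* otherwise. A free scale costs almost nothing in a net. A run of paid scales has the full volumetric cost, but it lowers the small-ball probability by more than enough to compensate.

**Proposition 9.** Let $0\le\ell\le\sqrt q$. Fix a pattern of free and paid indices in $\{0,\dots,\ell-1\}$, with $W$ paid indices forming $r$ maximal runs. Let $\mathcal A$ be the set of $A\in H$ with $|A|\le1$ that have this pattern. Then:

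(a) $\mathcal A$ can be covered by $\exp(2\ell n^{p-1/4})(3^rq^W)^N$ balls of radius $q^{-\ell}$;

(b) every $A\in\mathcal A$ satisfies $\rho(A,q^{-\ell-8})\le q^{-W-4r}$.

*Proof.* (a) Start with the unit ball and refine the cover scale by scale. For a paid run of length $b$, cover each current ball by at most $(3q^b)^N$ balls whose radius is smaller by the factor $q^b$.

At a free index $j$, consider a current ball with center $A'$ and radius $q^{-j}$. For $A\in\mathcal A$ in this ball, take a $t$ that witnesses freeness, and put $t'=\lfloor t\rfloor\ge q^{j+3}$. Then

$$|tA-t'A'|\le1+q^9\le q^{10}.$$

By Proposition 7, $tA$ is within $q$ of one of $\exp(n^{p-1/4})$ points $Z$ that depend only on $t'A'$. For that point,

$$|A-Z/t'|\le(q+1)/t'\le q^{-j-1}.$$

There are at most $q^{j+9}$ values of $t'$. So this refinement multiplies the number of balls by at most $\exp(2n^{p-1/4})$.

(b) A paid run $a,\dots,a+b-1$ gives $\beta(tA)<e^{-q}$ on the interval $[q^{a+3},q^{a+b+8}]$. The intervals of different runs are disjoint, because the witness of a free index between two runs lies strictly between their intervals.

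Apply Lemma 8 to these intervals in increasing order, starting from $\rho\le1$ and using the monotonicity of $\rho$ between them. A run of length $b$ multiplies the current bound by $Cq^{-b-5}$ and adds $Ce^{-q}$. Since $W+4r\le5\sqrt q$ and $e^{-q}\le q^{-5\sqrt q-1}$, the combined effect is at most a multiplication by $q^{-b-4}$. The last interval ends no later than $q^{\ell+8}$. ∎

Large nominal points amplify the error of a net by as much as $q^h$. A long stretch of free scales absorbs this loss, in the spirit of the pigeonholing over scales in [15].

Put $w=2h+9$. Call a unit $P\in V$ *$\ell$-structured* if $A_P$ has $w$ consecutive free indices in $\{0,\dots,\ell-1\}$. Suppose that $P$ is not $\ell$-structured and $\ell\le\sqrt q$. For $j\le\ell$, at least $\lfloor j/w\rfloor$ of the first $j$ indices are then paid. Thus Proposition 9(b) gives

$$\rho(A_P,q^{-j-8})\le q^{-\lfloor j/w\rfloor},\qquad0\le j\le\ell. \tag{13}$$

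**Proposition 10.** Suppose that (A1)–(A3) hold, and let $0\le\ell\le\sqrt q$. With probability at least $1-e^{-cN}$, no $\ell$-structured $P$ satisfies $|P(z_k)|\le q^{-\ell}$ for all $k\le N-1$.

*Proof.* Classify the structured polynomials by the starting index $a$ of their first free stretch of length $w$, and by their pattern below $a$. There are at most $2^{\ell+1}=e^{o(N)}$ classes. Fix one, and let $W$ and $r$ refer to its pattern below $a$.

Put $\delta=q^{-a-w}\ge q^{-\ell}$. Apply Proposition 9(a) at depth $a+w$, where the values of $W$ and $r$ are the same. At most $Cn^{p-1}$ coefficients of $P$ lie outside $A_P$, and these are covered to accuracy $\delta$ by $(3/\delta)^{Cn^{p-1}}=e^{o(N)}$ balls. Choosing one member of the class in each occupied cell gives a deterministic $3\delta$-net of size at most

$$e^{o(N)}(3^rq^W)^N.$$

Suppose that $P$ in the class satisfies the stated inequalities. Then its net point $P'$ satisfies

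$$|P'(z_k)|\le q^{-\ell}+3\delta q^h\le q^{-a-h-8},\qquad k\le N-1.$$

By (6), (7) and Proposition 9(b) at depth $a$, each of these inequalities has conditional probability at most $\min\{1-c_0,\,q^{-W-4r}\}$, given the past.

If $r=0$, then $W=0$, and the union bound over the net gives $e^{o(N)}(1-c_0)^{N-1}$. If $r\ge1$, it gives

$$e^{o(N)}(3^rq^W)^Nq^{-(W+4r)(N-1)}=e^{o(N)}q^{W+4r}(3q^{-4})^{rN}\le e^{o(N)}q^{-3N}.$$

Summing over the classes proves the claim. ∎

### 3.3 Proof of Theorem 1

We use the log-determinant potential familiar from adaptive least squares [8]. Adding rows cannot decrease $\sigma_{\min}$. By this and a union bound, it suffices to treat one $m\in[N,2N]$.

Let $\lambda$ be a positive integer, to be chosen below. Put

$$\varepsilon=q^{-\lambda},\qquad\ell=\min\{\lambda,\lfloor\sqrt q\rfloor\},\qquad G_k=\varepsilon^2I+\sum_{j\le k}\phi(z_j)\phi(z_j)^\tau.$$

Fix a countable dense list of the unit polynomials that are not $\ell$-structured. Let $P_k$ be the first member with $\sum_{j<k}P_k(z_j)^2\le2\varepsilon^2$, if there is one. This choice is $\mathcal F_{k-1}$-measurable. Put

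$$X_k=-\log_q|P_k(z_k)|,\qquad Y_k=\min\{\max(X_k,0),\,\ell+8\},$$

with $X_k=0$ if $P_k$ does not exist. By (7) and (13),

$$E[2^{Y_k}\mid\mathcal F_{k-1}]\le2^8+\sum_{j=0}^{\ell}2^{j+9}q^{-\lfloor j/w\rfloor}\le C_1,$$

where $C_1$ does not depend on $\lambda$. Put $C_2=1+\log_2C_1$. We discard three events:

1. the exceptional event of Proposition 10;
2. the event $\sum_{k\le m}Y_k>C_2m$, which has probability at most $2^{-m}$ by Markov's inequality;
3. only when $\ell<\lambda$, the event that $X_k\ge\ell+8$ for some $k\le m$.

In the third case $\ell=\lfloor\sqrt q\rfloor$, and the probability is at most $mq^{-\lfloor\ell/w\rfloor}$. The total probability discarded is therefore at most $\exp(-n^c)$.

Suppose that none of these events occurs, and that $\sigma_{\min}(\Phi_m)\le\varepsilon$. A minimizing unit polynomial has modulus at most $\varepsilon\le q^{-\ell}$ at all $m$ points, so it is not $\ell$-structured. By density, $P_k$ exists for every $k\le m$. Since $P_k^\tau G_{k-1}P_k\le3\varepsilon^2$, the Cauchy–Schwarz inequality gives

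$$\frac{\det G_k}{\det G_{k-1}}=1+\phi(z_k)^\tau G_{k-1}^{-1}\phi(z_k)\ge1+\frac{P_k(z_k)^2}{3\varepsilon^2}\ge q^{2\lambda-2Y_k-1}.$$

The last inequality is clear if $X_k\le Y_k$. Otherwise $\ell=\lambda$ and $Y_k=\lambda+8$, so its right side is less than $1$. Multiplying over $k$, we get

$$\log_q\det G_m\ge2\lambda(m-N)-(2C_2+1)m.$$

On the other hand, $G_m$ has one eigenvalue at most $2\varepsilon^2$, and all its eigenvalues are at most $q^{2h}$. Hence

$$\log_q\det G_m\le1-2\lambda+2hN.$$

It follows that $2\lambda(m-N+1)\le C_3m$, with $C_3=2C_2+2h+2$. This is false for $\lambda=\lceil C_3m/(m-N+1)\rceil$. For this choice, therefore, $\sigma_{\min}(\Phi_m)>q^{-\lambda}$, which proves (3). ∎

### 3.4 Proof of Theorem 2

The points are now independent. For each $k\le N$, choose a unit $P_k\in V$ that vanishes at the other $N-1$ points and depends only on them. Apply Proposition 10 to those points, and then (7) and (13) to $z_k$. For $0\le\ell\le\sqrt q$ this gives

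$$\Pr\{|P_k(z_k)|\le q^{-\ell-8}\}\le e^{-cN}+q^{-\lfloor\ell/w\rfloor}.$$

If none of these $N$ events occurs, the vectors $P_k/P_k(z_k)$ are the columns of $\Phi_N^{-1}$. Then $\sigma_{\min}(\Phi_N)>q^{-\ell-8}/\sqrt N$.

Take the largest integer $\ell\in[0,\sqrt q]$ with $q^{-\ell-8}\ge\varepsilon\sqrt N$. If there is none, the asserted bound is trivial. If $\ell=\lfloor\sqrt q\rfloor$, the total probability is at most $\exp(-n^c)$. Otherwise $q^{-\ell}<q^9\varepsilon\sqrt N$, and the total probability is at most $Ne^{-cN}+n^C\varepsilon^{1/w}$. ∎

### 3.5 Proof of Theorem 5

For $k-m\le j\le k-1$, put $z_j=(\theta_j-\theta_{k-m-1})/\alpha$. By (5), these points have the form (1). Each step has length at most $5p\sqrt n$, and $5p\sqrt n\,m\le n^{p+1}$. Thus Theorem 1 applies with $\gamma=p+1$. With the stated probability, the regressor matrix of the window has smallest singular value at least $n^{-C/\eta}$.

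Let $P_*$ be the Taylor polynomial of degree $p$ of $z\mapsto J(\theta_{k-m-1}+\alpha z)$ at $z_{k-1}$. On the window,

$$|y_j-P_*(z_j)|\le\delta+n^CL'\alpha^{p+1}.$$

The coefficients of the least-squares fit therefore differ from those of $P_*$ by at most $n^{C/\eta}(\delta+L'\alpha^{p+1})$ in norm. Differentiate at $z_{k-1}$ and divide by $\alpha$. With $g=\nabla J(\theta_{k-1})$, we obtain $|\hat g_k-g|\le\varepsilon_*/8$, provided that the constant in $\varepsilon_*$ is large enough.

Smoothness gives

$$J(\theta_k)-J(\theta_{k-1})\le\alpha\langle g,d_k+\zeta_k\rangle+\tfrac{25}2L\alpha^2p^2n,$$

and the last term is at most $p\alpha\sqrt n\,\varepsilon_*$.

If $|g|>\varepsilon_*$, then $\langle g,\hat g_k/|\hat g_k|\rangle\ge|g|-2|\hat g_k-g|\ge\frac34|g|$. Since $|\zeta_k|\le p\sqrt n$, it follows that $\langle g,d_k+\zeta_k\rangle\le-2p\sqrt n|g|$. If $|g|\le\varepsilon_*$, this inner product is at most $5p\sqrt n\,\varepsilon_*$. Both assertions follow. ∎

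## 4. FEEDBACK LAWS THAT DEFEAT THE DITHER

In this section we prove Theorem 3. The feedback uses later measurements to cancel the dither in earlier ones.

*Reduction to one block:* Among the first $N$ measurements, take $T+1$ disjoint blocks of $b=\lfloor N/(T+1)\rfloor$ consecutive ones. Suppose that in each block some combination of the rows, with coefficient $1$ on the first row, has norm at most $\delta$.

These combinations have disjoint supports, so $\Phi_N$ has $T+1$ singular values at most $\sqrt N\delta$. The span of the corresponding right singular vectors contains a unit vector annihilated by the last $T$ rows. Hence

$$\sigma_{\min}(\Phi_{N+T})\le\sqrt N\,\delta. \tag{14}$$

*Cancellation:* Write $[z]$ for evaluation at $z$, regarded as a functional on all polynomials of degree at most $p$. Start the block with nominal point $0$, and let $\Psi_0$ be evaluation at the resulting point.

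Given $\Psi_j$, choose a representation $\Psi_j=\sum_ic_i[u_i]$ and use the $u_i$ as the next nominal points. Once their dithers $\zeta_i$ are known, put

$$\Psi_{j+1}=\Psi_j-\sum_ic_i[u_i+\zeta_i]=\sum_ic_i\big([u_i]-[u_i+\zeta_i]\big). \tag{15}$$

Then $\Psi_j(\phi)$ is always a combination of the required kind. Unused nominal points are set to $0$. We give two rules for choosing the representations.

*First rule:* Lagrange interpolation of $t\mapsto P(u+tn\zeta)$ at $t=0,\dots,p$, evaluated at $t=0$ and $t=1/n$, gives

$$[u]-[u+\zeta]=\sum_{t=0}^pa_t[u+tn\zeta],\qquad\sum_t|a_t|\le C/n.$$

Apply this to each term of (15). By induction, $\Psi_j$ has a representation with $(p+1)^j$ points, whose coefficients have absolute sum at most $(C/n)^j$. The coordinates of these points have modulus at most $s+jpsn$.

Reaching $\Psi_j$ takes at most $(p+1)^j$ measurements, so we may take $j=\lfloor\log_{p+1}b\rfloor$. The nominal points then obey the required bound, and

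$$\delta\le n^C(C/n)^j\le n^{C-c\log(N/(T+1))}. \tag{16}$$

*Second rule:* Put $K=n^{p+2}$. Let $\|\Psi\|_*$ be the supremum of $|\Psi(P)|$ over the polynomials of degree at most $p$ that are bounded by $1$ on the ball $|z|\le K$. We claim that every $\Psi$ has a representation with at most $Cn^{p-1}$ points of this ball, such that

$$\sum_i|c_i|\le Cn^{p-1/2}\|\Psi\|_*.$$

To see this, rescale to $K=1$. Taylor's formula gives

$$\Psi(P)=\Psi(1)P(0)+\sum_{r=1}^p\ \sum_{i_1,\dots,i_{r-1}}\partial_{i_1}\cdots\partial_{i_{r-1}}\partial_vP(0).$$

In each term, the $i$-th coordinate of $v$ is $1/r!$ times the value of $\Psi$ on the monomial with indices $i_1,\dots,i_{r-1},i$. Hence $|v|\le\sqrt n\|\Psi\|_*$.

By Lagrange interpolation in each direction, a mixed derivative at $0$ along unit vectors $v_1,\dots,v_r$ is a fixed linear combination of the values at the points $p^{-2}\sum_at_av_a$, with $t_a\in\{0,\dots,p\}$. These points lie in the unit ball, and the claim follows.

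A polynomial of degree at most $p$ that is bounded by $1$ on $|z|\le K$ has gradient at most $C/K$ on $|z|\le2K$, as one sees by restricting it to lines. Thus $\|[u]-[u+\zeta]\|_*\le C\sqrt n/K$, and (15) gives

$$\|\Psi_{j+1}\|_*\le Cn^pK^{-1}\|\Psi_j\|_*\le\|\Psi_j\|_*/n.$$

The block has room for $\lfloor(b-1)/(Cn^{p-1})\rfloor$ such stages. Since $\|\Psi_0\|_*\le1$ and $|\Psi(\phi)|\le\sqrt NK^p\|\Psi\|_*$, we obtain

$$\delta\le n^{C-cn/(T+1)}. \tag{17}$$

Use whichever rule gives the smaller bound. Then (14), (16) and (17) yield (4). ∎

## REFERENCES

[1] E. Abbe, A. Shpilka and A. Wigderson (2015). Reed–Muller codes for random erasures and errors. *IEEE Transactions on Information Theory*, 61, 5229–5252.

[2] P. Baldi and R. Vershynin (2019). Polynomial threshold functions, hyperplane arrangements, and random tensors. *SIAM Journal on Mathematics of Data Science*, 1, 699–729.

[3] A. Bhaskara, E. Evert, A. Guo, T. Sinha, V. Srinivas and A. Vijayaraghavan. New tools for smoothed analysis: least singular value bounds for random matrices with dependent entries. arXiv:2405.01517, corrected version.

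[4] K. Costello, T. Tao and V. Vu (2006). Random symmetric matrices are almost surely nonsingular. *Duke Mathematical Journal*, 135, 395–413.

[5] A. Ferber, V. Jain, K. Luh and W. Samotij (2019). On the counting problem in inverse Littlewood–Offord theory. arXiv:1904.10425.

[6] T. Kaufman, S. Lovett and E. Porat (2012). Weight distribution and list-decoding size of Reed–Muller codes. *IEEE Transactions on Information Theory*, 58, 2689–2696.

[7] E. B. Kosmatopoulos and M. Papageorgiou (2008). An efficient adaptive optimization scheme. *Proceedings of the 17th IFAC World Congress*, Seoul.

[8] T. L. Lai and C. Z. Wei (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10, 154–166.

[9] K. Luh (2026). Linear independence of random Boolean tensor powers at the dimension threshold. arXiv:2609.23858.

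[10] N. Musavi, Z. Guo, G. E. Dullerud and Y. Li (2026). Finite sample identification of analytic nonlinear systems. arXiv:2608.29908.

[11] R. O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.

[12] M. Rudelson and R. Vershynin (2008). The Littlewood–Offord problem and invertibility of random matrices. *Advances in Mathematics*, 218, 600–633.

[13] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan and B. Recht (2018). Learning without mixing: towards a sharp analysis of linear system identification. *Proceedings of the 31st Conference on Learning Theory*.

[14] J. C. Spall (1992). Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Transactions on Automatic Control*, 37, 332–341.

[15] T. Tao and V. Vu (2010). Smooth analysis of the condition number and the least singular value. *Mathematics of Computation*, 79, 2333–2352.

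[16] R. Vershynin (2020). Concentration inequalities for random tensors. *Bernoulli*, 26, 3139–3162.
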